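\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\Hilb}{Hilb}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\scr}{SCR}
\DeclareMathOperator{\Frac}{FRAC}
\DeclareMathOperator{\stab}{STAB}

\title{The Small Chv\'atal Rank of 0/1 Programs Is Linear}
\author{Claude}
\date{Autonomous unpublished manuscript}

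\begin{document}

\begin{abstract}
The small Chv\'atal rank (SCR) of an inequality system counts the rounds of Hilbert basis computations needed to find the facet normals of its integer hull. We prove that every 0/1 program in $n$ variables, written with its variable bounds, has SCR $O(n)$, although its Chv\'atal rank can be quadratic. For the fractional stable set polytopes of graphs on $n$ vertices, the largest SCR is $(1/2+o(1))n$. Linear bounds of both kinds were asked for by Bogart, Raymond and Thomas. The proofs describe the entire output of their procedure: under a mild hypothesis, every primitive vector $v$ with admissible signs appears within $O(1+\log_n\|v\|_\infty)$ rounds. It follows that quasi-line graphs have bounded SCR. The matching lower bound for graphs comes from stable set polytopes with facet coefficients as large as $n^{(1/2-o(1))n}$.
\end{abstract}
\maketitle

\section{Introduction}

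A basic way to measure the complexity of an integer program is to count the rounds of cutting planes that lead from its linear relaxation to its integer hull. Given $A\in\ZZ^{m\times n}$ and $b\in\ZZ^m$, write
$$Q_b:=\{x\in\RR^n : Ax\le b\},\qquad Q_b^I:=\conv(Q_b\cap\ZZ^n).$$
For Chv\'atal-Gomory cuts this count is the \emph{Chv\'atal rank}, and its worst case for polytopes in $[0,1]^n$ is now known. Eisenbrand and Schulz \cite{ES} proved the bound $O(n^2\log n)$, Rothvo{\ss} and Sanit\`a \cite{RS} found polytopes of rank $\Omega(n^2)$, and Del Pia \cite{DP} recently proved the bound $O(n^2)$.

Bogart, Raymond and Thomas \cite{BRT} separated the search for facet normals from the search for right-hand sides. Their \emph{iterated basis normalization} (IBN) starts from the rows of $A$ and repeatedly adjoins the Hilbert bases of all simplicial cones spanned by the vectors at hand. The \emph{small Chv\'atal rank} (SCR) is the number of rounds after which there are enough normals to describe $Q_b^I$. Their paper ends with two questions \cite[Problem 5.11]{BRT}. Does the fractional stable set polytope $\Frac(G)$ of a graph on $n$ vertices have SCR at most $n$? Is SCR $O(n)$ throughout the unit cube? They proved lower bounds of order $\sqrt{n/\log n}$ for graphs and $n/2-o(n)$ for the cube. In both cases, the best published upper bound known to us is the quadratic one inherited from Chv\'atal rank.

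In this paper we answer the first question for all large $n$, with the asymptotically exact value, and the second for all systems that include bounds on the variables. Section~\ref{sec:def} recalls the definitions and isolates a rounding step that IBN performs in a single round.

In Section~\ref{sec:all} we determine the output of IBN for a large class of matrices. It was known from examples that IBN can run forever \cite{HMS,BRT}. Suppose that $A$ has the vectors $\pm e_j$ among its rows, is not a direct sum, and has one row that is \emph{wide}, such as $(2,1,1,1,1,0,\ldots,0)$. For $n\ge 37$ we show that IBN then produces every primitive vector $v$ that is not excluded by its signs, and does so in $O(1+\log_n\|v\|_\infty)$ rounds. The SCR of such a matrix is therefore polynomial in its bit size. For arbitrary matrices it can be exponential \cite[Theorem 5.1]{BRT}.

In Section~\ref{sec:cube} we prove that every 0/1 program with explicit variable bounds satisfies
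$$\scr(Ax\le b)\le (5/2+o(1))\,n .$$
For the matrices of Section~\ref{sec:all} the constant drops to $1/2$, which is optimal.

In Section~\ref{sec:stab} we turn to $\Frac(G)$, whose description has neither upper bounds nor wide rows, and prove that
$$\scr(\Frac(G))\le(1/2+o(1))\,n .$$
If $G$ is 2-connected and $\kappa$ is the largest coefficient in a primitive facet normal of the stable set polytope $\stab(G)$, then SCR lies between $\log_n\kappa$ and $O(1+\log_n\kappa)$. We deduce that the SCR of quasi-line graphs is bounded by an absolute constant.

Section~\ref{sec:lower} shows that $\kappa$ can be $n^{(1/2-o(1))n}$, which is as large as Alon and Vu \cite{AV} showed it can be for arbitrary 0/1 polytopes. So the constant $1/2$ is optimal for graphs as well.

These results confirm the thesis of \cite{BRT} that normals come sooner than right-hand sides: in the worst case over 0/1 programs, the normals take $\Theta(n)$ rounds and the inequalities take $\Theta(n^2)$. They also explain why the many facets examined in \cite{BRT} all appeared so early, since a stable set facet can be delayed only by the size of its coefficients. Three limits should be noted. SCR depends on the inequality system, and our bound for the cube assumes that the variable bounds are listed. We obtain $\scr(\Frac(G))\le n$ only for large $n$. Finally, we do not decide whether all claw-free graphs have SCR at most two \cite[Problem 4.11]{BRT}.

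\section{Main definitions and the rounding step}\label{sec:def}

Throughout, $A$ has rank $n$, its rows are primitive, and $\A\subset\ZZ^n$ is its set of rows. We write $\|\cdot\|$ for the maximum norm, $\|A\|$ for the largest norm of a row, and $v|_X$ for the restriction of $v$ to $X\subseteq[n]$. Put $e(U):=\sum_{j\in U}e_j$. The vectors $\pm e_j$ are called \emph{units}. Constants implied by $O(\cdot)$ are absolute, and $o(1)$ terms depend only on the dimension.

For linearly independent integer vectors $u_1,\ldots,u_r$, let $\Hilb(u_1,\ldots,u_r)$ be the minimal Hilbert basis of their cone. It consists of the nonzero integer points of the cone that are not sums of two such points.

\begin{definition}[\cite{BRT}]
Let $\A^{(0)}:=\A$, and let $\A^{(k+1)}$ be the union of the sets $\Hilb(u_1,\ldots,u_n)$ over all linearly independent $u_1,\ldots,u_n\in\A^{(k)}$. The SCR of $Ax\le b$ is the least $k$ for which $Q_b^I$ is cut out by inequalities with normals in $\A^{(k)}$. The SCR of $A$ is the supremum over all $b\in\ZZ^m$.
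\end{definition}

The sets $\A^{(k)}$ increase with $k$ and consist of primitive vectors. Let $t(v)$ be the least $k$ with $v\in\A^{(k)}$, or $\infty$ if there is none.

\begin{observation}\label{obs:facts} We use the following facts; see \cite[Sections 2 and 5]{BRT}.
\begin{enumerate}
\item An independent subset of $\A^{(k)}$ extends to a basis, so its Hilbert basis lies in $\A^{(k+1)}$. Hence $\B\subseteq\A^{(k)}$ implies $\B^{(l)}\subseteq\A^{(k+l)}$, also when $\B$ is a configuration in a coordinate subspace.
\item If $Q_b^I\ne\emptyset$, the $k$-th Chv\'atal closure $Q_b^{(k)}$ is cut out by inequalities with normals in $\A^{(k)}$. In particular, by \cite{ES}, SCR in a cube of bounded dimension is bounded.
\item Every $v\in\A^{(k)}$ satisfies $\|v\|\le n^k\|A\|$.
\end{enumerate}
\end{observation}

IBN commutes with sign changes of coordinates, and we make such changes freely. It also uses all cones at once, so constructions that do not depend on one another take place in the same rounds.

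\begin{definition}
A point $y\in\RR^n$ is a \emph{candidate} at round $k$, with \emph{pivot set} $X\subseteq[n]$, if $y=\sum_{i=1}^r\lambda_iu_i$ with $\lambda_i\ge0$ and $u_i\in\A^{(k)}$, the restrictions $u_i|_X$ are linearly independent, and $y|_X\in\Hilb(u_1|_X,\ldots,u_r|_X)$.
\end{definition}

\begin{lemma}\label{lem:round}
Let $y$ be a candidate at round $k$ with pivot set $X$.
\begin{enumerate}
\item \textup{(Rounding)} Let $h\in\ZZ^n$ satisfy $\|h-y\|<1$. If $\sign(h_j-y_j)e_j\in\A^{(k)}$ whenever $h_j\ne y_j$, then $h\in\A^{(k+1)}$.
\item \textup{(Extension)} Suppose $y_j\in\frac12+\ZZ$, and $r\in\A^{(k)}$ vanishes on $X$ and has $r_j=\pm1$. Then $y+r/2$ is a candidate at round $k$ with pivot set $X\cup\{j\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The units in question vanish on $X$, so together with the $u_i$ they are independent. The vector $h$ lies in the cone of this set, and the units have multipliers less than one. Suppose $h$ is a sum of two integer points of the cone. Since $y|_X$ is in a minimal Hilbert basis, one summand vanishes on $X$. That summand is a combination of the units alone, with integer multipliers less than one, and so it is zero.

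(2) The restrictions of $r$ and the $u_i$ to $X\cup\{j\}$ are independent, and the restriction of $y+r/2$ is integral. If the latter is a sum of two integer points of the cone, then again one summand vanishes on $X$. It is the restriction of $\lambda r$ with $0\le\lambda\le1/2$, and its $j$-th coordinate forces $\lambda=0$.
\end{proof}

Extension costs no rounds. This will let IBN travel along a path of any length in constant time.

\begin{example}\label{ex:moves}
If $u\in\A^{(k)}$ and $u_j\neq0$, then $u/|u_j|$ is a candidate with pivot set $\{j\}$. We call this \emph{division}.

Next suppose that the restrictions of $u_1,\ldots,u_r$ to $X$ form a square matrix with determinant $\pm2$ and even column sums. Its fundamental parallelepiped has exactly one nonzero integer point, so $\frac12\sum u_i$ is a candidate. Two cases occur often.
\begin{enumerate}
\item \emph{Odd circuit}: the restrictions are the edge vectors $e_i+e_j$ of an odd circuit with vertex set $X$. When $|X|=3$ we speak of a \emph{triangle}. This case is used throughout \cite[Section 4]{BRT}.
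\item \emph{Star}: the restrictions are $(1,1,0,0)$, $(1,0,1,0)$, $(1,0,0,1)$ and one of $\pm(1,1,1,1)$. The first coordinate is the \emph{center}.
\end{enumerate}
\end{example}

\section{Matrices for which IBN produces every admissible vector}\label{sec:all}

We now describe the output of IBN in the presence of variable bounds.

\begin{definition}
\begin{enumerate}
\item $\A$ is \emph{boxed} if it contains all $2n$ units.
\item $\A$ is \emph{connected} if $[n]$ has no partition into two nonempty parts such that every vector of $\A$ is supported in one part.
\item A vector $c$ is \emph{wide} if it has at least five nonzero entries, and at least three of them are smaller than $\|c\|$ in absolute value.
\item The \emph{literals} of a vector $v$ are the units $\sign(v_j)e_j$ for $j\in\supp v$. A unit is \emph{admissible} if it is a literal of some non-unit vector of $\A$. A vector is admissible if all its literals are.
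\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:all}
Let $n\ge37$, and let $\A$ be boxed and connected and contain a wide vector. A primitive non-unit vector $v$ is produced by IBN if and only if it is admissible, and in that case $t(v)=O(1+\log_n\|v\|)$.
\end{theorem}

We first show that all admissible $0/{\pm1}$ vectors appear in $O(1)$ rounds. Call a set $Z$ of units on distinct coordinates \emph{full} at round $k$ if the sum of each nonempty subset of $Z$ lies in $\A^{(k)}$. After sign changes the units of $Z$ are positive, and we then identify $Z$ with a subset of $[n]$. For $z\in Z$, the \emph{peak} on $Z$ at $z$ is the vector $e(Z)+e_z$. In the next two lemmas $\A$ is boxed, so candidates can be rounded in either direction.

\begin{lemma}\label{lem:wide}
If $c\in\A^{(k)}$ is wide, then its set of literals is full at round $k+5$. If $Z$ is full at round $k$ and $|Z|\ge4$, then all peaks on $Z$ lie in $\A^{(k+1)}$.
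\end{lemma}

\begin{proof}
Let $X\subset Z$ have three elements. The vectors $e(Z)-e_i$ for $i\in X$ form a triangle on $X$. Their half-sum is $1$ on $X$ and $3/2$ on $Z\setminus X$, so it rounds to the peak at any element of $Z\setminus X$. This proves the second claim.

For the first, assume $c\ge0$. Let $Z:=\supp c$, and let $X$ index three positive entries smaller than $\|c\|$. Rounding $c/\|c\|$ gives $e(Z)-e_i$ for $i\in X$, and the next round gives a peak at some $z\in Z$. Dividing it by two and rounding gives $e(T)$ whenever $z\in T\subseteq Z$. For any other $z'\in Z$, we can now use a triangle on three elements of $Z\setminus\{z,z'\}$ to get the peak at $z'$. One more division makes $Z$ full.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $Z\subset[n]$ be full at round $k$, with $|Z|\ge4$, and let $j\notin Z$. Let $r_1,\ldots,r_l\in\A^{(k)}$ have supports $R_1,\ldots,R_l$ such that $R_i$ meets $Z$ exactly when $i=1$, contains $j$ exactly when $i=l$, and meets $R_{i'}$ exactly when $|i-i'|\le1$. Let $\sigma$ be the sign of the $j$-th entry of $r_l$. Then $Z$ together with $\sigma e_j$ is full at round $k+O(1)$.
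\end{lemma}

\begin{proof}
After one round we have all peaks on $Z$, and division has produced the sign vector of each $r_i$. So assume the $r_i$ are $0/{\pm1}$ vectors. We form a half-sum of $r_1$ and vectors supported on $Z$, with pivot set inside $Z$, as follows.
\begin{enumerate}
\item[(a)] If $r_1$ vanishes at some $z'\in Z$, use the peak at $z'$. The pivots are $z'$ and any $z\in R_1\cap Z$.
\item[(b)] If $r_1$ has no zero on $Z$ and takes both signs there, use $e(Z)$. The pivots are two coordinates where $r_1$ has opposite signs.
\item[(c)] If $r_1$ is constant on $Z$, complete it to a star on four elements of $Z$, using three vectors $e_z+e_{z'}$.
\end{enumerate}
In (a) and (b) the $2\times2$ matrix has determinant $\pm2$ and even column sums. So in each case the half-sum is a candidate.

Choose $p_i\in R_i\cap R_{i+1}$. Extend the candidate by $r_2$ at $p_1$, then by $r_3$ at $p_2$, and so on. The conditions on the supports ensure that Lemma~\ref{lem:round}(2) applies at each step. The resulting candidate $y$ has $y_j=\sigma/2$. Its entries outside $Z$ lie in $[-1,1]$, because no coordinate belongs to three of the $R_i$. Round $y$ up on $Z$, to $\sigma$ at $j$, and arbitrarily elsewhere, and call the result $r'$.

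By inspection of the three cases, $r'|_Z$ is a peak if $r_1|_Z$ is all ones, and is a nonzero 0/1 vector otherwise. Moreover, if $r_1|_Z$ is a 0/1 vector with a zero, then $r'|_Z$ is all ones. Repeating the construction at most twice, with the one-term sequence $r'$, we reach a vector that is a peak on $Z$, equals $\sigma$ at $j$, and has entries $0,\pm1$ elsewhere. This vector is wide, and Lemma~\ref{lem:wide} finishes the proof.
\end{proof}

\begin{proposition}\label{prop:small}
If $\A$ is boxed and connected and contains a wide vector, then every nonzero admissible $0/{\pm1}$ vector appears in $O(1)$ rounds.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:wide} gives a full set $Z$ with $|Z|\ge5$. Let $p$ be a coordinate not used by $Z$. By connectivity, some sequence of vectors of $\A$ with consecutively intersecting supports leads from $Z$ to $p$. A shortest one satisfies the hypotheses of Lemma~\ref{lem:chain}. Hence one of $\pm e_p$ can be added to $Z$ in $O(1)$ rounds.

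Now let $\sigma e_j$ be a literal of a non-unit $r\in\A$, and pick $p\in\supp r\setminus\{j\}$. We may assume that $Z$ uses $p$. Delete from $Z$ its unit at $j$, if it has one, and apply Lemma~\ref{lem:chain} to the one-term sequence $r$. The result is a full set of size at least five that contains $\sigma e_j$ and keeps the units of $Z$ on all other coordinates. Doing this twice shows that the sum of any two admissible units on distinct coordinates appears in $O(1)$ rounds.

By connectivity, every coordinate has an admissible unit. Choose one for each coordinate, and change signs so that these are $e_1,\ldots,e_n$. Odd circuits give $e(U)$ for all $U$ of odd size at least three. We get a peak on $[n]$ from a triangle of vectors $e([n])-e_i$ if $n$ is even, and from a star containing $e([n])$ if $n$ is odd. By Lemma~\ref{lem:wide}, $[n]$ is full five rounds later.
\end{proof}

It remains to pass from small vectors to large ones. As in the scaling argument of \cite{ES}, we build a vector from shrunken approximations of it. Here each step shrinks by a factor of order $n$ rather than two.

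\begin{proposition}\label{prop:growth}
Let $n\ge37$, and let $\A$ contain all $-e_j$ and all nonzero 0/1 vectors. Then $t(v)=O(1+\log_n\|v\|)$ for every primitive $v\ge0$.
\end{proposition}

\begin{proof}
Let $d\ge9$ be the largest odd integer with $4d+1\le n$. If $u\ge0$ is primitive and has a zero entry, put $\tilde u:=2u+e([n]\setminus\supp u)$. Then $t(u)\le t(\tilde u)+1$, because $\tilde u/2$ is a candidate with pivot set $\supp u$ and rounds down to $u$.

Call an integer vector $u\ge0$ \emph{prepared} if there are sets $X\subset R$, with $|X|=d$ and $|R|=2d$, such that $u=1$ on $X$ and $u\le2$ on $R$. For such a vector, write $2u=u_1+\cdots+u_d$ as follows. On $X$, the $u_i$ are the edge vectors of a circuit. Every other entry of $2u$ is divided into $d$ nonnegative integers as equally as possible. Each of the $d$ coordinates in $R\setminus X$ then distributes at most four ones, and we place them cyclically so that no $u_i$ receives more than four. By Example~\ref{ex:moves},
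$$t(u)\le1+\max_i t(u_i),\qquad \|u_i\|\le\lceil2\|u\|/d\rceil .$$
If $\|u\|\le4$, the $u_i$ are 0/1 vectors and $t(u)\le1$. In general, $u_i$ is primitive, and $u_i|_R$ is a 0/1 vector with at least $2d-6\ge d$ zeros. Thus $\tilde u_i$ is prepared, and $\|\tilde u_i\|\le(4/d)\|u\|+2$. After $k$ repetitions the norm is at most $(4/d)^k\|u\|+3.6$. Therefore every prepared $u$ satisfies
\begin{equation}\label{eq:prepared}
t(u)\le1+2\lceil\log_{d/4}\|u\|\rceil=O(1+\log_n\|u\|).
\end{equation}

Now let $v\geq 0$ be primitive. Replacing it by $\tilde v$ if necessary, assume that all its entries are positive. Let $v_l$ be a largest entry. Choose disjoint sets $I,J\subseteq[n]\setminus\{l\}$ of size $2d$, and choose $i\in I$. Define $u$ to be $1$ on $I\setminus\{i\}$, to be $2v_j-1$ at each $j\in J$, and to be $0$ at all remaining coordinates except $l$.

We choose the $l$-th entry of $u$ so that $v$ and $u$ are independent modulo every prime $p$. Since $v$ is primitive, dependence means $u\equiv\tau v\pmod p$. A coordinate in $I\setminus\{i\}$ determines $\tau$ and shows that $\tau\not\equiv0$. Coordinate $i$ then shows that $p$ divides $v_i$. So only the primes dividing $v_i$ matter, and each excludes at most one residue class. By the Chinese remainder theorem there is a valid choice in $[0,v_i)$.

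The vectors $v,u$ now form a basis of the lattice of integer points in their span. Hence $v\in\Hilb(u,u')$, where $u':=2v-u$. Since $v_i\le v_l$, both $u$ and $u'$ are nonnegative, with norm at most $2\|v\|$. They are prepared, with $R=I$ and $R=J$ respectively, so \eqref{eq:prepared} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The bound for admissible $v$ follows from Propositions~\ref{prop:small} and~\ref{prop:growth}. The converse is the argument of \cite[Lemma 2.4]{BRT}. Suppose $-e_j$ is the only vector of $\A^{(k)}$ with a negative $j$-th entry. A new Hilbert basis element uses it with a multiplier less than one, and so has $j$-th entry at least zero. The case of $e_j$ is symmetric.
\end{proof}

Inadmissible signs are not needed to describe an integer hull.

\begin{lemma}\label{lem:signs}
Let $\A$ be boxed and let $c\cdot x\le\delta$ be valid for $Q_b^I$. Obtain $c'$ from $c$ by setting to zero the entries whose literals are inadmissible. Then $c\cdot x\le\delta$ follows from the variable bounds and a valid inequality with normal $c'$.
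\end{lemma}

\begin{proof}
Say $c_j<0$ and $-e_j$ is inadmissible, and let $x_j\ge\beta$ be the corresponding bound. Lowering $x_j$ to $\beta$ keeps an integer point in $Q_b$. So $(c-c_je_j)\cdot x\le\delta-c_j\beta$ is valid, and adding $c_jx_j\le c_j\beta$ recovers the given inequality. Repeat for the other coordinates.
\end{proof}

\begin{corollary}\label{cor:poly}
Let $A$ be as in Theorem~\ref{thm:all}, and let $\Delta$ be the largest absolute value of a minor of $A$. Then $\scr(A)=O(n+n\log_n\Delta)$. If $Q_b^I$ is full-dimensional and $\kappa$ is the largest norm of its primitive facet normals, then
$$\log_n(\kappa/\|A\|)\le\scr(Ax\le b)=O(1+\log_n\kappa).$$
\end{corollary}

\begin{proof}
The units suffice to describe an empty hull. Any other hull is cut out by inequalities whose normals are integer vectors of norm at most $n^{2n}\Delta^n$ \cite[Theorem 17.4]{Sch}. Both upper bounds now follow from Lemma~\ref{lem:signs} and Theorem~\ref{thm:all}. The lower bound is Observation~\ref{obs:facts}(3).
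\end{proof}

\section{Polytopes in the unit cube}\label{sec:cube}

For 0/1 programs, the variable bounds are the only hypothesis we need.

\begin{theorem}\label{thm:cube}
Let $\A$ be boxed and $Q_b\subseteq[0,1]^n$.
\begin{enumerate}
\item $\scr(Ax\le b)\le(5/2+o(1))n$.
\item If $\A$ is connected and contains a wide vector, then $\scr(Ax\le b)\le(1/2+o(1))n$.
\end{enumerate}
\end{theorem}

We prove (2) by doubling the speed of Proposition~\ref{prop:growth} on the vectors that occur as facet normals. For (1), we show that if IBN produces no wide vector in about $2n$ rounds, then the Chv\'atal-Gomory procedure itself has finished.

\begin{lemma}\label{lem:split}
Let $n$ be large. Let $v\ge0$ be primitive, with $\|v\|\le n^n$ and with $s$ nonzero entries, and let $2\le d\le s/(100\ln n)$. Then there are independent primitive vectors $u_1,\ldots,u_d\ge0$ with $v\in\Hilb(u_1,\ldots,u_d)$ and $\|u_i-2v/d\|\le2$.
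\end{lemma}

\begin{proof}
Let $S:=\supp v$. Write $2v-e(S)=q_1+\cdots+q_d$, dividing each entry into nonnegative integers as equally as possible. We will set $u_i:=q_i+e(T_i)$ for a partition $T_1,\ldots,T_d$ of $S$. The norm estimate then holds, and $\sum u_i=2v$.

It suffices to arrange that $v,u_1,\ldots,u_{d-1}$ are independent modulo every prime. They are then a basis of the lattice of integer points in their span. It follows that $u_1,\ldots,u_d$ are primitive and generate a sublattice of index two, so their half-sum $v$ is in their Hilbert basis.

We choose $T_1,\ldots,T_{d-1}$ in turn, each of size at most $20\ln n$. Suppose the matrix $W$ with rows $v,u_1,\ldots,u_{i-1}$ has rank $i$ modulo every prime. Fix $i$ columns of $W$ that are independent over the rationals. These columns and the sets already chosen cover at most $s/100+s/5$ elements of $S$. Among the remaining elements, choose disjoint sets $U_1,U_2$ of size $\lfloor s/4\rfloor$. Put each element of $U_1\cup U_2$ into $T_i$ independently with probability $\rho:=20\ln n/s\le1/2$.

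We use an observation of Odlyzko \cite{Odl}. Over any field, in a subspace of dimension at most $i$, some set of at most $i$ coordinates determines all the others. So for $a=1,2$ and any fixed field, the probability that $u_i|_{U_a}$ lies in the row space of $W|_{U_a}$ is at most
$$(1-\rho)^{|U_a|-i}\le(1-\rho)^{s/5}\le n^{-4}.$$

First reveal $T_i\cap U_1$. With probability at least $1-n^{-4}$, the matrix obtained by appending $u_i$ to $W$ has a nonzero maximal minor $M$ that uses no column of $U_2$. Since $|M|\le n!\,(2n^n)^n<2^{n^3}$, at most $n^3$ primes divide $M$, and $u_i$ can depend on the rows of $W$ only modulo these primes. Now reveal $T_i\cap U_2$. Each of these primes causes a dependence with probability at most $n^{-4}$. Finally, by Markov's inequality, $|T_i|>20\ln n$ with probability at most $1/2$. As $(1+n^3)n^{-4}+1/2<1$, a suitable $T_i$ exists. Let $T_d$ be the rest of $S$.
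\end{proof}

Lemma~\ref{lem:split} needs a large support, and repeated shrinking erases small entries. We therefore need to know that the entries of a facet normal do not fall off too quickly. Call a primitive vector \emph{basic} if it spans the kernel of a matrix with entries $0,\pm1$.

\begin{lemma}\label{lem:basic}
Let $v\in\ZZ^n$ be basic, let $2\le s\le n$, and let $w$ be the $s$-th largest of the numbers $|v_j|$. Then $\|v\|\le n^{n/2}$ and $\|v\|\le n\,s!\max\{w,1\}$.
\end{lemma}

\begin{proof}
The first bound follows from Cramer's rule and Hadamard's inequality. Let $v$ span the kernel of the $0/{\pm1}$ matrix $D$. Let $J$ index the $s-1$ largest $|v_j|$, and let $D_J$ consist of the corresponding columns. If $w=0$, then $v|_J$ spans the kernel of $D_J$, so $\|v\|\le s!$. If $w>0$, then $D_J$ has independent columns, and the entries of $D_J(v|_J)$ are at most $nw$ in absolute value. Solve for $v|_J$ by Cramer's rule.
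\end{proof}

\begin{proposition}\label{prop:half}
If $\A$ contains all $-e_j$ and all nonzero 0/1 vectors, then $t(v)\le(1/2+o(1))n$ for every basic $v\ge0$.
\end{proposition}

\begin{proof}
Let $n$ be large, and set $s:=\lceil n/\ln n\rceil$, $d:=\lfloor s/(100\ln n)\rfloor$ and $\theta:=2/d\le1/3$. Let $w$ be as in Lemma~\ref{lem:basic}, and let $k\ge0$ be the least integer with $\theta^kw\le3$. Since $w\le n^{n/2}$ and $1/\theta=n^{1-o(1)}$, we have $k\le(1/2+o(1))n$.

Apply Lemma~\ref{lem:split} to $v$, then to each resulting vector, and so on for $k$ levels. A vector $u$ at level $l$ satisfies
$$\|u-\theta^lv\|\le2(1+\theta+\theta^2+\cdots)\le3 .$$
For $l<k$ it therefore has at least $s$ positive entries and norm at most $n^n$, so the lemma does apply. At level $k$, Lemma~\ref{lem:basic} gives $\|u\|\le3n\,s!+3$, and so $t(u)=O(s)$ by Proposition~\ref{prop:growth}. Hence $t(v)\le k+O(s)$.
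\end{proof}

The last ingredient uses a theorem of Eisenbrand and Schulz \cite{ES}: if $Q_b\subseteq[0,1]^n$, $c\in\ZZ^n$, and $c\cdot x\le\delta$ is valid for $Q_b^I$, then it is valid for $Q_b^{(k)}$ with $k=n+\|c\|_1$.

\begin{lemma}\label{lem:narrow}
Let $n\ge8$, $Q_b\subseteq[0,1]^n$ and $Q_b^I\ne\emptyset$. If $\A^{(2n+1)}$ contains no wide vector, then $Q_b^{(2n)}=Q_b^I$.
\end{lemma}

\begin{proof}
Let $c\in\A^{(2n+1)}$, and let $c\cdot x\le\delta$ be valid for $Q_b^I$. We claim that on the cube this inequality follows from valid inequalities with integer normals of $1$-norm at most $n$. Given the claim, it holds on $Q_b^{(2n)}$. Then $Q_b^{(2n)}=Q_b^{(2n+1)}$ by Observation~\ref{obs:facts}(2), and a rational polytope equal to its Chv\'atal closure is integral.

To prove the claim, reflect the cube so that $c\ge0$. Let $N$ index the entries equal to $\|c\|$, and let $Y:=\supp c\setminus N$. As $c$ is not wide, either $|Y|\le2$, or $|Y|=3$ and $|N|=1$. For $y\in\RR^Y$ put $g(y):=(\delta-c|_Y\cdot y)/\|c\|$. Our inequality reads $\sum_{j\in N}x_j\le g(x|_Y)$.

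Let $f:=\lfloor g\rfloor$ on $\{0,1\}^Y$. The concave envelope of $f$ on $[0,1]^Y$ is at most $g$. It is the minimum of affine functions $\ell\ge f$, each agreeing with $f$ at $|Y|+1$ affinely independent vertices. The inequalities
\begin{equation}\label{eq:env}
\sum_{j\in N}x_j\le\ell(x|_Y)
\end{equation}
are thus valid for $Q_b^I$, and together they imply the given one.

Raising one coordinate from $0$ to $1$ lowers $f$ by $0$ or $1$. For each $j\in Y$, the function $\ell$ agrees with $f$ at some vertex with $y_j=1$ and at some vertex with $y_j=0$. Comparing each with its neighbor in direction $j$ shows that the $j$-th slope of $\ell$ lies in $[-1,0]$. The slopes are integers if $|Y|\le2$, and multiples of $1/2$ if $|Y|=3$, because simplices in these cubes have determinant at most $1$ and $2$ respectively. So \eqref{eq:env}, doubled in the second case, has an integer normal of $1$-norm at most $\max\{n,8\}=n$.
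\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
If $Q_b^I$ is empty, the units describe it. So assume it is not.

(2) Let $K$ be an orthant spanned by admissible units. The pairs $(c,\delta)$ with $c\in K$ and $c\cdot x\le\delta$ valid for $Q_b^I$ form a pointed polyhedral cone. An extreme ray with $c\ne0$ is determined by equations $c_j=0$ and equations $c\cdot x=\delta$ with $x\in\{0,1\}^n$. At least one equation is of the second kind, since otherwise $(0,1)$ would be a solution. Eliminating $\delta$ shows that $c$ is a multiple of a basic vector. By Lemma~\ref{lem:signs}, $Q_b^I$ is therefore cut out by the variable bounds and inequalities with admissible basic normals. Now apply Propositions~\ref{prop:small} and~\ref{prop:half}.

(1) If $\A$ is not connected, then $Q_b^I$ is a product of integer hulls of smaller boxed systems, and IBN treats these simultaneously. Factors of bounded dimension have bounded SCR. So assume that $\A$ is connected and $n$ is large. If $\A^{(2n+1)}$ contains no wide vector, then SCR is at most $2n$ by Lemma~\ref{lem:narrow}. Otherwise apply (2) to $\A^{(2n+1)}$, giving each vector its maximum over $Q_b^I$ as right-hand side.
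\end{proof}

\section{Application to the stable set polytope}\label{sec:stab}

Let $G=([n],E)$ be a graph without isolated vertices. The polytope $\Frac(G)$ is defined by $x\ge0$ and $x_i+x_j\le1$ for $\{i,j\}\in E$, and its integer hull is $\stab(G)$. Here IBN starts from
$$\A_G:=\{e_i+e_j:\{i,j\}\in E\}\cup\{-e_i:i\in[n]\},$$
and $\scr(\Frac(G))$ refers to this system. The configuration $\A_G$ is not boxed, so at first candidates can only be rounded down. We will show that IBN repairs this in $O(1)$ rounds whenever it needs to.

An \emph{odd-$K_4$} is a subdivision of $K_4$ in which all four triangles have become odd circuits. Gerards and Schrijver \cite{GS} proved that if $G$ has no odd-$K_4$ as a subgraph, then $\stab(G)$ is described by nonnegativity, edge and odd circuit inequalities. Such a graph has SCR at most one, by Example~\ref{ex:moves}.

\begin{proposition}\label{prop:graph}
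If $G$ is 2-connected, has $n\ge5$ vertices and contains an odd-$K_4$, then after $O(1)$ rounds IBN has produced all units and a wide vector.
\end{proposition}

\begin{proof}
Let $Z=\{1,2,3,4\}$ be the branch vertices of the odd-$K_4$, let $P_{ij}$ be its six paths, and let $C_i$ be its odd circuit avoiding $i$. We identify paths and circuits with their vertex sets. Note that $e(C_i)\in\A_G^{(1)}$.

\smallskip\emph{Step 1: $Z$ becomes full and all peaks on $Z$ appear.}
Call $i\in Z$ \emph{long} if one of the three paths at $i$ has an interior vertex. The vectors $e(C_1),e(C_2),e(C_3)$ form a triangle on $\{1,2,3\}$. Their half-sum $y$ is $3/2$ at $4$, is $1$ on the rest of $T:=P_{14}\cup P_{24}\cup P_{34}$, and is at most $1/2$ elsewhere. If no vertex is long, then $y$ rounds down to $e(Z)$.

Suppose that $4$ is long, and let $q$ be an interior vertex next to $4$ on one of its paths. Extend $y$ at $4$ by the edge $\{4,q\}$ and round down. The result is $u:=e(T)+e_4$, and $u/2$ rounds down to $e_4$. We can also extend $u/2$ by the edges of $P_{12}$, in order from $1$ to $2$. Rounding down then gives $e_4+e(P_{12})$. The same holds for $P_{13}$ and $P_{23}$, and the three vectors obtained form a triangle on $\{1,2,3\}$. Since $e_4$ is now available, their half-sum rounds both to $e(Z)$ and to the peak on $Z$ at $4$. This argument applies to every long vertex.

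So $e(Z)$ appears in all cases. A vertex $i\in Z$ that is not long is adjacent to the other three, and the star with center $i$ gives the peak at $i$. Dividing the four peaks by two and rounding down gives $e_1,\ldots,e_4$. We can now round either way on $Z$, and dividing again makes $Z$ full.

\smallskip\emph{Step 2: peaks along a path.}
Let $p\notin Z$. As $G$ is 2-connected, there is a path $P$ through $p$ with distinct ends in $Z$, say $1$ and $2$, whose interior $D$ is disjoint from $Z$. We claim that the peak on $Z\cup D$ at $3$ appears in $O(1)$ rounds.

If $P$ has even length, its edges and the peak on $Z$ at $3$ form an odd circuit on $P$. Extend their half-sum at $4$ by $e_3+e_4$, and round the entry $3/2$ at $3$ up. This is the desired peak.

If $P$ has odd length, its edges together with $e_1+e_4$ and $e_2+e_3+e_4$ form an odd circuit on $P\cup\{4\}$. Rounding up at $3$ gives $e(Z\cup D)$. Complete this vector to a star on $Z$ with center $3$, using $e_3+e_i$ for $i=1,2,4$. The half-sum is the desired peak, except that it is $1/2$ on $D$. Since $|D|$ is even, we can extend it by the edges of a perfect matching of $D$. This proves the claim.

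By symmetry, the peak on $Z\cup D$ at $4$ appears too. These peaks are wide.

\smallskip\emph{Step 3: the unit $e_p$.}
Let $q$ and $q'$ be the neighbors of $p$ on $P$ toward $1$ and toward $2$ respectively; possibly $q=1$ or $q'=2$. Divide one of the two peaks of Step 2 by two, extend it at $p$ by $\{p,q\}$ or $\{p,q'\}$, and round. In this way we obtain
$$e(\{2,3,p,q'\}),\qquad e(\{2,4,p,q'\}),\qquad e(\{3,4,p,q\}).$$
These form a triangle on $\{2,3,4\}$. Their half-sum is $3/2$ at $p$, is $1/2$ at $q$, and is $0$ or $1$ elsewhere. Extending it at $p$ by $\{p,q\}$ gives a peak at $p$. Dividing by two and rounding down gives $e_p$.
\end{proof}

\begin{theorem}\label{thm:graph}
Let $G$ be a graph on $n$ vertices.
\begin{enumerate}
\item $\scr(\Frac(G))\le(1/2+o(1))n$. In particular, $\scr(\Frac(G))\le n$ for all large $n$.
\item If $G$ is 2-connected, every primitive facet normal $v$ of $\stab(G)$ satisfies
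$$\log_n\|v\|\le t(v)=O(1+\log_n\|v\|).$$
\end{enumerate}
\end{theorem}

\begin{proof}
By a theorem of Chv\'atal \cite{Chv}, the support of a facet normal of $\stab(G)$ induces a connected graph with no clique cutset. So every facet inequality is a facet inequality for a block of $G$, and by Observation~\ref{obs:facts}(1) we may assume that $G$ is 2-connected. If $n<37$, or if $G$ contains no odd-$K_4$, then SCR is $O(1)$.

Otherwise, for some $k=O(1)$, the configuration $\A_G^{(k)}$ is boxed and connected and contains a wide vector. Giving each of its vectors its maximum over $\stab(G)$ as right-hand side, we get (1) from Theorem~\ref{thm:cube}(2). Facet normals other than the $-e_i$ are nonnegative, hence admissible. So (2) follows from Theorem~\ref{thm:all} and Observation~\ref{obs:facts}(3).
\end{proof}

The next corollary covers all rank facets at once, as well as the facets treated one family at a time in \cite[Section 4]{BRT}, though with a larger constant.

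\begin{corollary}\label{cor:few}
For any graph $G$, a primitive facet normal of $\stab(G)$ with $d$ distinct nonzero entries appears in $O(d)$ rounds.
\end{corollary}

\begin{proof}
As before, we may assume that $G$ is 2-connected. Let the normal $v$ take the nonzero values $a_1,\ldots,a_d$ on the sets $V_1,\ldots,V_d$. Then $(a_1,\ldots,a_d)$ spans the solution space of the equations
$$\sum_{i=1}^d a_i\bigl(|S\cap V_i|-|S'\cap V_i|\bigr)=0,$$
where $S$ and $S'$ range over the stable sets on the facet. By Cramer's rule, $\|v\|\le d!\,n^d\le n^{2d}$. Apply Theorem~\ref{thm:graph}(2).
\end{proof}

A graph is \emph{quasi-line} if the neighborhood of each vertex is a union of two cliques. This class lies strictly between line graphs, which have SCR at most three \cite[Corollary 4.16]{BRT}, and claw-free graphs.

\begin{corollary}
Quasi-line graphs have SCR $O(1)$. For a claw-free graph, every primitive facet normal appears in $O(1)$ rounds, except possibly those whose support induces a graph with stability number three.
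\end{corollary}

\begin{proof}
Facet normals of quasi-line graphs have at most two distinct nonzero entries \cite{EOSV}. The same is true for graphs with stability number at most two, by a result of Cook (see \cite{She}). It is also true for connected claw-free graphs with stability number at least four and no clique cutset \cite{GGV}; see the summary in \cite[Section 2.2]{BENW}. Apply these results to the graph induced by the support, and use Corollary~\ref{cor:few}.
\end{proof}

When the stability number is three, facets of claw-free graphs can have arbitrarily many distinct coefficients \cite{PW}. By Theorem~\ref{thm:graph}(2), claw-free graphs have bounded SCR if and only if the following question, which does not involve IBN, has a positive answer.

\begin{problem}
Are the primitive facet normals of claw-free graphs with stability number three bounded in norm by a polynomial in the number of vertices?
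\end{problem}

\section{Lower bounds}\label{sec:lower}

In this section we show that the constant $1/2$ in Theorems~\ref{thm:cube}(2) and~\ref{thm:graph}(1) cannot be improved. Alon and Vu \cite{AV} constructed nonsingular $m\times m$ 0/1 matrices whose inverses have an entry of absolute value $m^{(1/2-o(1))m}$. Ziegler \cite{Zie} used them to build 0/1 polytopes with large facet coefficients, and these give the lower bound for the cube in \cite[Theorem 5.5]{BRT}. Encoding such a matrix in a graph costs one extra vertex per row, which would lose a factor of two in the exponent. We avoid the loss by chaining many copies of a smaller matrix that share their extra vertices.

\begin{theorem}\label{thm:coeff}
There are graphs $G$ on $n$ vertices for which $\stab(G)$ has a primitive facet normal of norm $n^{(1/2-o(1))n}$. They can be chosen so that deleting $O(n/\log n)$ vertices leaves a bipartite graph.
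\end{theorem}

For a vector $p$ and a set $S$ of coordinates, write $p(S):=\sum_{j\in S}p_j$.

\begin{lemma}\label{lem:av}
For large $m$ there are $d\le m+1$ and sets $S_0,\ldots,S_m\subseteq[d]$ with the following property. The solutions of $x(S_0)=\cdots=x(S_m)$ are the multiples of one positive vector $p\in\RR^d$, and
$$\rho:=\max_j p_j/\min_j p_j\ge m^{(1/2-o(1))m}.$$
\end{lemma}

\begin{proof}
Let $B$ be an Alon-Vu matrix whose inverse has its large entry in column $l$. The kernel of $(B\mid e_l)$ is spanned by $(B^{-1}e_l,-1)$. Let $S_0:=\emptyset$, and let $S_1,\ldots,S_m$ be the supports of the rows of $(B\mid e_l)$. Replacing every $S_i$ by its symmetric difference with $\{j\}$ changes the sign of the $j$-th coordinate in all solutions. Do this for each negative coordinate of the kernel vector, and delete its zero coordinates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coeff}]
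Put $k:=\lceil\ln n\rceil$ and $m:=\lfloor n/(k+1)\rfloor-3$, and apply Lemma~\ref{lem:av}. Let $\tau$ be the common value of the $p(S_i)$. Let $j^+$ and $j^-$ index a largest and a smallest entry of $p$. We build a vertex-weighted graph.
\begin{enumerate}
\item For $a\in[k]$ and $j\in[d]$ there is an \emph{item} $(a,j)$ of weight $\rho^ap_j$. For $a<k$, the items $(a,j^+)$ and $(a+1,j^-)$ have equal weight, and we join them by an edge $f_a$. Let $L$ be the total weight of the items.
\item There is a clique $y_0,\ldots,y_m$. Each $y_i$ has weight $L$ and is adjacent to the items $(a,j)$ with $j\notin S_i$.
\item There is a clique $z_0,\ldots,z_k$. Each $z_a$ is adjacent to the items $(a',j)$ with $a'\ne a$. The weight of $z_0$ is $L$, and that of $z_a$ is $L-\rho^a\tau$ for $a\ge1$.
\item For $1\le a<k$ there is a vertex $g_a$ of weight $2L-\rho^ap_{j^+}$. It is adjacent to all other vertices in (1)--(4) except the two ends of $f_a$.
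\end{enumerate}
So far there are at most $(k+1)(m+3)\le n$ vertices. Add vertices of weight zero, adjacent only to $z_0$, to reach $n$. Deleting the $m+2k+1$ vertices in (2)--(4) leaves a graph whose edges form a matching.

Every stable set has weight at most $2L$. This is immediate if it contains some $g_a$, or contains both some $y_i$ and some $z_a$. Any other stable set has at most one vertex from (2) and (3), of weight at most $L$, and items of total weight at most $L$. The weight $2L$ is attained by the stable sets
$$\{y_i,z_0\},\qquad \{y_i,z_a\}\cup(\{a\}\times S_i)\ \ (a\ge1),\qquad \{g_a,q\}\ \ (q\in f_a).$$

The weight inequality is a positive combination of facet inequalities, each of which is tight at all these sets. One of them has a primitive normal $v$ that is nonzero on some item. By the first family of tight sets, $v$ takes the same value at all $y_i$. By the second family and Lemma~\ref{lem:av}, its restriction to $\{a\}\times[d]$ is $\lambda_ap$ for some $\lambda_a$. By the third, $\lambda_{a+1}=\rho\lambda_a$. Thus $v$ is nonzero at $(1,j^-)$, and it is $\rho^k$ times as large at $(k,j^+)$. As $v$ is integral,
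$$\|v\|\ge\rho^k\ge m^{(1/2-o(1))mk}=n^{(1/2-o(1))n}.\qedhere$$
\end{proof}

\begin{corollary}
The maximum of $\scr(\Frac(G))$ over graphs on $n$ vertices is $(1/2+o(1))n$. So is the maximum SCR of the systems in Theorem~\ref{thm:cube}(2).
\end{corollary}

\begin{proof}
The upper bounds have been proved. For graphs, the lower bound follows from Theorem~\ref{thm:coeff} and Observation~\ref{obs:facts}(3). The same argument applies after we add to $\Frac(G)$ redundant inequalities whose normals are the $e_j$ and a peak on $[n]$.
\end{proof}

\begin{remark}
A different route to a linear bound was proposed at the end of \cite{BRT}. Let $S_G^{(k)}$ be the intersection of all inequalities valid for $\stab(G)$ with normals in $\A_G^{(k)}$, and let $N$ be the Lov\'asz-Schrijver operator. The proposal was that $N^k(\Frac(G))\supseteq S_G^{(k)}$ might hold for all $k$. This is false. If deleting $k$ vertices makes $G$ bipartite, then $N^k(\Frac(G))=\stab(G)$ \cite{LS}. For the graphs of Theorem~\ref{thm:coeff} this happens with $k=O(n/\log n)$, whereas $S_G^{(k)}\ne\stab(G)$ until $k=(1/2-o(1))n$.
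\end{remark}

The gap between the constants in the two parts of Theorem~\ref{thm:cube} comes entirely from the $2n+1$ rounds that Lemma~\ref{lem:narrow} allows for a wide vector to appear.

\begin{problem}
Is the SCR of every boxed system in $[0,1]^n$ at most $(1/2+o(1))n$?
\end{problem}

\end{document}
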